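\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\xlp}{x^{LP}}
\newcommand{\zlp}{z^{LP}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Separation in Cut Selection\\ for Mixed-Integer Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
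\maketitle

\begin{abstract}
A cut selector chooses among cuts that separate the current LP solution. We ask whether a perfect selector would solve a mixed-integer linear program quickly whenever a few split cuts suffice to prove optimality, and show that it would not. We construct programs with $4n$ binary and $n+1$ continuous variables that are solved at the root by $15n$ lift-and-project cuts. Branch-and-cut with variable branching and a pre-loaded optimal solution nevertheless needs more than $2^n/n^6$ separation rounds and leaves in total to close even one percent of their gap. This holds for every selection rule and every separator of split cuts, with local and global cuts, and with no limit on the number of cuts per round. For integral objectives we then determine the worst-case cost of requiring separation, up to factors polynomial in the lengths of the input and the proof. If the integrality gap is $G$ and the initial LP optimum is unique or has fractional value, then every split proof of length $\ell$ can be turned into a cutting plane algorithm with at most $2\ell G+2$ cuts. The linear dependence on $G$ is necessary up to polylogarithmic factors.
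\end{abstract}

\section{Introduction}

We write a Mixed-Integer Linear Program (MILP) in maximisation form:
\begin{align}
z^* := \max\{c^\top x \;|\; x \in P,\;\; x_j \in \Z \;\; \forall j \in \cJ\} \label{eq:milp}
\end{align}
Here $P \subseteq \R^N$ is a rational polytope and $\cJ$ indexes the integer variables. We assume that \eqref{eq:milp} is feasible, and denote the value of its linear programming (LP) relaxation by $\zlp$.

We write a cut as $f(x) \geq 0$, where $f$ is affine. A \textit{split} is a set of the following form:
\begin{align}
S = \{x \;|\; \beta < \pi^\top x < \beta+1\}, \quad \text{where} \quad \pi \in \Z^N,\;\; \beta \in \Z,\;\; \pi_j = 0 \;\; \forall j \notin \cJ
\end{align}
A split contains no feasible solution. The inequality $f \geq 0$ is a \textit{split cut} for a relaxation $Q$ if it holds on $Q \setminus S$ for some split $S$ \cite{cks}. Chv\'atal--Gomory, zero-half, Gomory mixed-integer, mixed-integer rounding, and lift-and-project cuts are all split cuts, see \cite{cornuejols}. A \textit{split proof} of length $\ell$ is a sequence of $\ell$ inequalities, each a split cut for $P$ together with its predecessors, after which the LP value is $z^*$.

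A solver does not search through all split proofs. It works in \textit{rounds}, in each of which it computes an LP optimum $\xlp$, generates cuts that \textit{separate} this point, and selects some of them. Separation means that:
\begin{align}
f(\xlp) < 0 \label{eq:sep}
\end{align}
Turner, Koch, Serrano, and Winkler \cite{turner} showed that a fixed selection rule can choose useless cuts forever while a decisive cut is on offer, and proposed to learn a rule that adapts to the instance. This raises the question of how far better selection can take us. Suppose that the selector has unlimited computing power, knows an optimal solution, and is offered every split cut that satisfies \eqref{eq:sep}. If the instance has a short split proof, can the selector finish in few rounds?

We show that it cannot, even when it may add arbitrarily many cuts per round and may also branch on variables. The obstacle is condition \eqref{eq:sep} itself. We also show that for integral objectives, under a mild condition on the first LP, the worst-case cost of \eqref{eq:sep} is essentially a factor equal to the integrality gap.

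Section \ref{sec:related} reviews earlier work. Section \ref{sec:lower} defines our model of branch-and-cut and states the lower bound, which is proven in Appendix \ref{app:lower}. Section \ref{sec:scip} applies it to the scoring rule of the solver SCIP. Section \ref{sec:upper} states the conversion of proofs into cut selections and its tightness, with proofs in Appendices \ref{app:upper} and \ref{app:tight}.

\section{Related Work} \label{sec:related}

Selection by a weighted sum of cut measures is developed in \cite{achterberg}, and the theoretical questions around cut selection are surveyed in \cite{deymolinaro}. Learned selectors appear in \cite{tang,paulus,turner}, and sample complexity bounds for learning the weights in \cite{balcan}. The negative results in this line of work concern particular scores and prescribed candidates. In \cite{turner}, three constructed cuts are offered per round, and a rule that mixes integer support with objective parallelism fails for all weights in a given finite grid, or on other instances for all weights. In \cite{chengbasu}, selection from a fixed pool by LP bound improvement gives an exponentially larger tree than selection by efficacy. In both constructions a different selector succeeds immediately.

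Lower bounds that hold for all selectors usually come from the length of proofs or from the rank of closures. Split proofs can require exponential length \cite{dash}, but this says nothing about instances with short proofs, or about rounds with many cuts. Rank bounds do allow many cuts per round. However, the split rank of a mixed-binary program is at most the number of binary variables \cite{bcc}, and that of a pure integer program was recently shown to be polynomial in the encoding length \cite{bnrank}. Rank therefore cannot give an exponential bound on rounds for these classes. For a fixed number of integer variables and an integral objective, \cite{bnfixed} gives a bound on the number of split cuts that is linear in the gap.

The distinction between cutting plane proofs and cutting plane algorithms, which must satisfy \eqref{eq:sep}, is made explicit in \cite{bcdj}. The closest earlier separation that we know of is the example of Owen and Mehrotra \cite{owen}, discussed in \cite{bcdj}, on which algorithms that only use splits on single variables converge to a wrong value. That example depends on restricting the splits, as Gomory's algorithm is finite for bounded pure integer programs \cite{gomory}.

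We borrow several ideas. Our instances use one inequality per vertex of a cube, as does the cropped cube of \cite{cch}. Their short proofs rely on auxiliary continuous variables, whose effect on split cuts is studied in \cite{bodur}. Tracking a slowly shrinking set of surviving points is the standard method for rank lower bounds \cite{cch,cks}. For the upper bound we descend through the integer levels of the objective and rotate cuts around each level, as in \cite{cct} and \cite[Theorem 3.7]{bcdj}.

We make three contributions. The first is an exponential lower bound on branch-and-cut that holds for all selections of separating split cuts, on instances with split proofs of linear length and constant rank. The second is an exponential lower bound, in fixed dimension, for cuts that are tight at an optimal incumbent. The third is a conversion of split proofs into cutting plane algorithms, with an overhead that is nearly optimal as a function of the gap.

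\section{Limits of Adaptive Cut Selection} \label{sec:lower}

We prove the lower bound in a model that is more permissive than \eqref{eq:sep}. Call $q \in P$ a \textit{reference point} if $c^\top q \geq z^*$. A \textit{run} builds a tree, starting from a single root. Each node has a set of fixed binary variables and a set of attached cuts. Its \textit{relaxation} consists of the points of $P$ that satisfy its fixings and all cuts attached to it or to its ancestors. The run may apply the following operations in any order:
\begin{itemize}
\item \textit{Branching.} Choose a leaf and a binary variable. Create two children, which inherit the fixings of the leaf and fix that variable to $0$ and to $1$.
\item \textit{Round.} Choose a reference point $q$ and attach any finite number of cuts. Each cut $f \geq 0$ must satisfy $f(q) \leq 0$, must be attached to a node whose relaxation contains $q$, and must be a split cut for that relaxation as it was at the start of the round.
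\end{itemize}
The \textit{dual bound} of a run is the largest LP value of a leaf.

Every LP optimum at the root is a reference point, so the model contains all pure cutting plane algorithms that use split cuts. If an optimal solution is pre-loaded, then the LP optimum of every node that is not pruned is also a reference point. Cuts attached to that node are local cuts, and cuts attached to the root are global cuts. Other reference points include the centre of the optimal face, an optimal incumbent, and all points between the incumbent and the LP optimum, as used in in-out separation \cite{inout}. We place no restriction on how any choice in a run is computed.

\begin{restatable}{theorem}{lowerthm} \label{thm:lower}
For every $n \geq 30$ there is a MILP with $4n$ binary variables, $n+1$ continuous variables, $O(n)$ constraints, and coefficients of $O(n)$ bits, for which $\zlp = 1$, $z^* = 0$, and the following hold:
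\begin{enumerate}
\item[(i)] There is a split proof of length $15n$. It uses only splits on single variables and consists of four layers, with each cut derived from $P$ and the previous layer.
\item[(ii)] Every run with $t$ rounds and $L$ leaves, where $t + L \leq 2^n/n^6$, has dual bound at least $1 - 200/n^5$.
\end{enumerate}
\end{restatable}

Branch and bound without any cuts solves these instances with $O(2^n)$ nodes, see Lemma \ref{lem:short}. The best selection of separating split cuts thus saves at most a polynomial factor over adding no cuts at all.

The idea is as follows. The instance has $n$ blocks of four binary variables, and the objective heavily penalises disagreement within a block. One valid inequality per block closes the gap. To derive it, one must first remove certain LP solutions that are very close to binary points at which a block disagrees. These solutions have poor objective values and lie far from every reference point. A cut that removes both one of them and a reference point removes the segment in between, so the split must contain this long segment. We show that such a cut can only be exponentially shallow at the far end. While these poor solutions survive, they in turn protect LP solutions of value almost $1$ near each of the $2^n$ binary points at which all blocks agree. A round can remove the latter only near its own reference point.

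\section{Consequences for Cut Selection in SCIP} \label{sec:scip}

SCIP scores a cut by a weighted sum of its efficacy, directed cutoff distance, integer support, and objective parallelism, and then filters cuts that are too parallel, see \cite{achterberg,turner}. For an incumbent $\hat{x}$, the first two measures are:
\begin{align}
\texttt{eff}(f) = \frac{-f(\xlp)}{\lVert \nabla f\rVert_2}, \qquad
\texttt{dcd}(f) = \frac{-f(\xlp)}{|f(\hat{x}) - f(\xlp)|}\, \lVert \hat{x} - \xlp \rVert_2
\end{align}
Condition \eqref{eq:sep} says that efficacy is positive. Theorem \ref{thm:lower} therefore applies whenever the candidates are split cuts of positive efficacy. It is unaffected by making the weights depend on the instance or the round, by non-linear scores, by additional measures, or by a different filter. These include the extensions suggested in the conclusion of \cite{turner}.

The MIPLIB experiments of \cite{turner} pre-load an incumbent that is often optimal, and find that \texttt{dcd} receives the largest average weight. For a valid separating cut we have $\texttt{dcd}(f) \leq \lVert \hat{x} - \xlp\rVert_2$, with equality exactly when $f(\hat{x}) = 0$. The cuts with a perfect score are thus those of primal cutting plane algorithms \cite{letchford}. For such cuts the reference point never moves, and a lower bound already holds in fixed dimension.

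\begin{restatable}{corollary}{primalcor} \label{cor:primal}
For every integer $M \geq 1200$ there is a MILP with $12$ binary variables, $4$ continuous variables, encoding length $O(\log M)$, and a split proof of length $45$, which has an optimal solution $\hat{x}$ with the following property. At least half of the gap remains after any $t \leq M/1200 - 1$ rounds of split cuts that are tight at $\hat{x}$.
\end{restatable}

These are worst-case statements about cutting and branching. The model does not include presolve, propagation, or the use of an objective cutoff as a constraint when deriving cuts.

\section{Selecting Cuts from a Proof} \label{sec:upper}

We now bound the cost of \eqref{eq:sep} from above, in the most restrictive setting. There is no branching, one cut is added per round, and that cut must separate every optimal solution of the current LP. The result thus holds whichever optimum the LP solver returns. Call the objective \textit{integral} if $c \in \Z^N$ and $c_j = 0$ for all $j \notin \cJ$. In this case let $G := \lfloor \zlp \rfloor - z^*$.

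\begin{restatable}{theorem}{upperthm} \label{thm:upper}
Suppose that the objective is integral, and that $\zlp \notin \Z$ or the LP relaxation has a unique optimum. If there is a split proof of length $\ell$, then there is one of length at most $2\ell G + 2$ in which every cut separates all optimal solutions of the preceding LP.
\end{restatable}

For a binary program with objective coefficients in $\{-1,0,1\}$ we have $G \leq N$. Under the hypothesis of the theorem, an ideal selector is then within a factor $O(N)$ of the shortest proof. Note that the selector is given the proof, and we make no claim about the cost of finding it.

The selection keeps the LP value fractional until the last round. Every second cut is almost parallel to the objective and is deliberately weaker than the available cut that rounds the LP value down. Its purpose is to move the LP optimum to a place where the next cut of the proof is violated. The construction behind Theorem \ref{thm:lower} shows that the factor $G$ cannot be avoided.

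\begin{restatable}{theorem}{tightthm} \label{thm:tight}
For every $n \geq 30$ there is a pure integer program with $5n+1$ variables and encoding length polynomial in $n$, which satisfies the hypotheses of Theorem \ref{thm:upper} with $\ell = 15n$ and $G = 2^n - 1$. Every run without branching needs more than $2^n/n^6 - 1$ rounds to reach the dual bound $z^*$.
\end{restatable}

In particular, $G$ cannot be replaced in Theorem \ref{thm:upper} by any smaller power of $G$, even at the cost of a factor polynomial in $\ell$ and the encoding length, and even with unlimited cuts per round.

\section{Conclusion}

We showed that the requirement to separate an LP solution can make branch-and-cut exponentially slower than a split proof, however the cuts are selected. For integral objectives and a first LP with a unique optimum or a fractional value, the loss is at most proportional to the gap, and this is nearly attained. Any method that is to compete with the shortest split proof on all instances must therefore leave our model, for example by admitting cuts of negative efficacy whose only use is in deriving later cuts.

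Three questions remain. Our lower bound uses that the region removed by a cut lies in a single split, and we do not know whether it extends to cuts from multi-row disjunctions. We also do not know whether a similar bound holds when branching on general splits is allowed. Finally, it would be interesting to test whether keeping a few non-separating cuts, or weakening cuts in order to steer the LP optimum, helps on practical instances.

\appendix

\section{Proof of Theorem \ref{thm:lower} from Section \ref{sec:lower}} \label{app:lower}

Let $n \geq 3$ and $M \geq 400n$ be integers, and let $\eps := M^{-2}$. The MILP $\mathsf{P}(n,M)$ has binary variables $y = (y^1,\dots,y^n)$, in blocks $y^i$ of four variables each, and continuous variables $s \in \R^n$ and $z \in \R$. It maximises $z$ subject to the following constraints, where $i \in \{1,\dots,n\}$, $\mathbf{0} = (0,0,0,0)$, and $\mathbf{1} = (1,1,1,1)$:
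\begin{align}
s_i + \eps z &\leq \norm{y^i - u} && \forall u \in \{\mathbf{0},\mathbf{1}\} \label{eq:a}\\
s_i + \eps z &\leq \eps^{-1}\norm{y^i - u} && \forall u \in \{0,1\}^4 \label{eq:b}\\
z &\leq 1 - M(y^i_j - y^i_k) && \forall j,k \in \{1,2,3,4\} \label{eq:c}\\
s_1 + \dots + s_n &= 0, \quad z \geq -3M, \quad y \in [0,1]^{4n} \label{eq:d}
\end{align}
For binary $u$ the function $\norm{y^i - u}$ is affine on the unit cube, so these constraints are linear. They define a polytope $P$, as every $s_i$ is bounded from above and their sum is zero.

\begin{lemma} \label{lem:short}
$\mathsf{P}(n,M)$ has $\zlp = 1$, $z^* = 0$, and a split proof as in Theorem \ref{thm:lower}(i). It is also solved by a tree with $O(2^n)$ nodes and no cuts.
\end{lemma}

\begin{proof}
Constraint \eqref{eq:c} with $j=k$ gives $z \leq 1$, which is attained with $s = 0$ and all entries of $y$ equal to $\frac12$. The origin is feasible, so $z^* \geq 0$. For $k \in \{0,\dots,4\}$, let layer $k$ consist of the inequalities:
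\begin{align*}
s_i + \eps z \leq \eps^{-1} \sum_{j > k} |y^i_j - u_j| \qquad \forall i, \;\; \forall (u_{k+1},\dots,u_4) \in \{0,1\}^{4-k}
\end{align*}
Layer $0$ is \eqref{eq:b}. Outside the split $0 < y^i_k < 1$, an inequality of layer $k$ follows from the inequality of layer $k-1$ with $u_k = y^i_k$. Layers $1$ to $4$ contain $(8+4+2+1)n$ cuts. Layer $4$ reads $s_i + \eps z \leq 0$, and summing over $i$ gives $z \leq 0$.

For the last claim, branch on the variables block by block. A node that fixes two variables of one block to different values has $z \leq 1-M$ and is pruned. At most $2^i$ nodes therefore remain at each of the four depths belonging to block $i$, and those at the last depth have $z \leq 0$ by \eqref{eq:b}.
\end{proof}

Let $V := \{\mathbf{0},\mathbf{1}\}^n$ be the set of the $2^n$ binary points whose blocks are constant. We say that $v \in V$ is \textit{far} from a point $q = (y^q, s^q, z^q)$ if:
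\begin{align*}
\sum_{i=1}^n \min_j |(y^q)^i_j - v^i_j| \geq 3
\end{align*}

\begin{lemma} \label{lem:ref}
Let $q$ be a reference point. Then $0 \leq z^q \leq 1$, any two entries in a block of $y^q$ differ by at most $1/M$, and $s^q_i \leq \min_{u \in \{\mathbf{0},\mathbf{1}\}} \norm{(y^q)^i - u} \leq 2$. All but at most $n^6$ points of $V$ are far from $q$.
\end{lemma}

\begin{proof}
The first claims follow from $z^q \geq 0$, \eqref{eq:a}, and \eqref{eq:c}. Obtain $\bar{v} \in V$ by rounding the first entry of each block of $y^q$ to a nearest integer. Each block in which $v$ differs from $\bar{v}$ contributes at least $\frac12 - \frac1M \geq \frac37$ to the above sum. A point that is not far thus differs from $\bar{v}$ in at most six blocks, and $\sum_{k \leq 6}\binom{n}{k} \leq n^6$.
\end{proof}

We need two pieces of notation. For $u \in \{0,1\}^{4n}$ and $e \in [0,1]^{4n}$, let $u \oplus e$ be the point $y$ of the cube with $|y_j - u_j| = e_j$ for all $j$. The map $e \mapsto u \oplus e$ complements some variables, so it is affine and preserves splits. Next, let $W$ be the set of the six vectors in $\{0,1\}^4$ with exactly two ones. It is closed under complementing all four entries. For $e \in \R^4_{\geq 0}$ define:
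\begin{align}
\chi(e) := \max\Big\{ 2\sum_{b \in W} w_b \;\Big|\; \sum_{b \in W} w_b\, b \leq e,\;\; w \geq 0 \Big\} \label{eq:chi}
\end{align}
The function $\chi$ is piecewise linear, monotone, positively homogeneous, and superadditive, and $\chi(e) \leq \norm{e}$. Call $e$ \textit{balanced} if its largest entry is at most the sum of the other three. Balanced vectors satisfy $\chi(e) = \norm{e}$, because $W$ is the vertex set of $\{e \in [0,1]^4 \;|\; \norm{e} = 2\}$.

We now define the points that will survive $t$ rounds. Let:
\begin{align*}
\alpha_t := 30\eps(t+1), \qquad \delta := 200n/M, \qquad \theta_t := \delta(t+1)
\end{align*}
We only use indices $t$ with $\theta_t \leq \frac12$. For these we have $t+1 \leq M/(400n)$, and so $\alpha_t \leq 1/M$. The following sets consist of points $(y,s,z)$ with $y \in [0,1]^{4n}$ and $\sum_i s_i = 0$:
\begin{itemize}
\item The \textit{floor} $\cA$ contains the points with $s = 0$ and $z = -2M$.
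\item The \textit{lower set} $\cB_t$ contains the points for which there are a block $i$ and a vector $b \in W$ with:
\begin{align*}
\norm{y^i - b} = 2\eps, \qquad s_i \leq 2 - \alpha_t, \qquad s_k \leq -\alpha_t \;\; \forall k \neq i, \qquad |z + 2M| \leq M(1-\alpha_t)
\end{align*}
\item For $v \in V$, the \textit{upper set} $\cC_t(v)$ contains the points with $y = v \oplus e$, where:
\begin{align*}
\norm{e} \leq 8n\eps, \qquad s_i \leq \chi(e^i) - \eps(1+\theta_t) \;\; \forall i, \qquad \theta_t \leq z \leq 1 - \theta_t
\end{align*}
\end{itemize}
Each of these sets is a finite union of polytopes, and $\cB_t$ and $\cC_t(v)$ shrink as $t$ grows.

\begin{lemma} \label{lem:start}
The sets $\cA$, $\cB_0$, and $\cC_0(v)$ are contained in $P$. The vertices of $\cA$ are feasible solutions.
\end{lemma}

\begin{proof}
The claims for $\cA$ are immediate. On $\cB_0$ we have $-3M \leq z \leq -M$, which gives \eqref{eq:c} and \eqref{eq:d}. For blocks $k \neq i$ the left-hand sides of \eqref{eq:a} and \eqref{eq:b} are negative. For block $i$ they are at most $2 - 2\eps$, while $y^i$ has distance at least $2 - 2\eps$ from $\mathbf{0}$ and $\mathbf{1}$, and at least $2\eps$ from every binary vector.

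On $\cC_0(v)$ we have $s_i + \eps z \leq \chi(e^i) \leq \norm{y^i - v^i}$. As $v^i$ is the binary vector closest to $y^i$, this gives \eqref{eq:a} and \eqref{eq:b}. Finally, $M(y^i_j - y^i_k) \leq 8n/M \leq \theta_0$ gives \eqref{eq:c}.
\end{proof}

The next lemma is where we use that $\pi$ is integer. If a split reaches a point $d$, the lemma provides a direction comparable to $d$, or to most of $d$, in which one can leave the origin without entering the split. We write $a \circ d$ for the entrywise product.

\begin{lemma} \label{lem:dir}
Let $S = \{e \;|\; \beta < \pi^\top e < \beta+1\}$ be a split, let $d \geq 0$ satisfy $\beta \leq \pi^\top d \leq \beta+1$, and let $K > 1$. Then one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_{j : \pi_j \neq 0} d_j < K$.
\item[(b)] There is a vector $a$ with entries in $[\frac{K-1}{K+1}, 1]$ such that $\lambda (a \circ d) \notin S$ for all $\lambda \in [0,\frac12]$.
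\end{enumerate}
Moreover, no vector supported on $\{j \;|\; \pi_j = 0\}$ lies in $S$.
\end{lemma}

\begin{proof}
A vector $e$ with $\pi^\top e = 0$ is not in $S$, which proves the last claim. Replacing $(\pi,\beta)$ by $(-\pi,-\beta-1)$ if necessary, we may assume $\beta \geq 0$. If $\beta \geq 1$, then $\lambda\pi^\top d \leq (\beta+1)/2 \leq \beta$, and (b) holds with all $a_j = 1$.

Let $\beta = 0$ and suppose that (a) fails. Put $D^+ := \sum_{\pi_j > 0} \pi_j d_j$ and $D^- := \sum_{\pi_j < 0} |\pi_j| d_j$. Then $0 \leq D^+ - D^- \leq 1$, and $D^+ + D^- \geq K$ as $\pi$ is integer. Hence $\frac{K-1}{K+1} \leq D^-/D^+ \leq 1$. Set $a_j := D^-/D^+$ if $\pi_j > 0$, and $a_j := 1$ otherwise. Then $\pi^\top(a \circ d) = 0$.
\end{proof}

Lemmas \ref{lem:lowerset} and \ref{lem:upperset} describe the effect of one cut, under the following hypothesis:
\begin{itemize}
\item[(H)] We have $\theta_{t+1} \leq \frac12$, the set $Q$ is convex with $\cA \cup \cB_t \subseteq Q \subseteq P$, and $q \in Q$ is a reference point. The affine function $f$ satisfies $f(q) \leq 0$, and $f \geq 0$ on $Q \setminus S$ for a split $S$ in the variables $y$.
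\end{itemize}
Under (H) we have $f \geq 0$ on $\cA$, as the vertices of $\cA$ lie in $Q \setminus S$. Both lemmas are trivial if $f \geq 0$ on all of $Q$. Otherwise some $x \in Q$ has $f(x) < 0$. Then $f$ is negative on the segment from $x$ to $q$, except possibly at $q$, and so these points lie in $S$. We may therefore assume in both proofs that $q$ lies in the closure of $S$, as Lemma \ref{lem:dir} requires.

To show that a point $p$ satisfies the cut, we will find $\lambda, \mu \geq 0$ and points $p'$ and $\bar{p}$ with:
\begin{align}
(1+\mu)\,p + \lambda\, q = p' + (\lambda + \mu)\,\bar{p}, \qquad f(p') \geq 0, \qquad f(\bar{p}) \geq 0 \label{eq:identity}
\end{align}
The weights on both sides have the same sum, so \eqref{eq:identity} and $f(q) \leq 0$ imply $f(p) \geq 0$. The last coordinate of $\bar{p}$ will always be $-2M$. If $z$ is the last coordinate of $p$, then that of $p'$ must be:
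\begin{align}
z' := z + \mu(z + 2M) + \lambda(z^q + 2M) \label{eq:zprime}
\end{align}

\begin{lemma} \label{lem:lowerset}
Under (H), we have $f \geq 0$ on $\cB_{t+1}$.
\end{lemma}

\begin{proof}
Let $p = (y,s,z) \in \cB_{t+1}$, with block $i$ and vector $b$. The definition of $\cB_{t+1}$ does not restrict the other blocks of $y$, so we may assume that they are binary. Let $u$ be $y$ with block $i$ replaced by $b$. Write $y = u \oplus e$ and $y^q = u \oplus d$. Then $\norm{e} = 2\eps$. As $b$ has two zeros and two ones, Lemma \ref{lem:ref} gives $\norm{d^i} \geq 2 - 2/M \geq \frac74$.

Apply Lemma \ref{lem:dir} with $K = \frac32$, in the coordinates given by $u \oplus \cdot$. In case (a), let $r$ agree with $d$ where $\pi_j = 0$ and be zero elsewhere, so that $\norm{r^i} \geq \frac74 - \frac32$. In case (b), let $r := a \circ d$, so that $\norm{r^i} \geq \frac15 \cdot \frac74$. In both cases $0 \leq r \leq d$, $\norm{r^i} \geq \frac14$, and $u \oplus \lambda r$ is outside the split for all $\lambda \in [0,\frac12]$. Let $\lambda := 2\eps/\norm{r^i} \leq 8\eps$ and $\mu := 4\eps$, and define:
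\begin{align*}
p' := (u \oplus \lambda r,\; s',\; z'), \quad s' := (1+\mu)s + \lambda s^q, \qquad
\bar{p} := (u \oplus \bar{e},\; 0,\; -2M), \quad \bar{e} := \frac{(1+\mu)e + \lambda(d-r)}{\lambda+\mu}
\end{align*}
These points satisfy the equation in \eqref{eq:identity}. The entries of $\bar{e}$ are non-negative and at most $(4\eps + \lambda)/(\lambda+\mu) = 1$, so $\bar{p} \in \cA$ and $f(\bar{p}) \geq 0$.

For $p'$ we have $\norm{\lambda r^i} = 2\eps$ and $\sum_k s'_k = 0$. From $s_k \leq 2$, $s^q_k \leq 2$, $|z+2M| \leq M$, and $|z^q + 2M| \leq 3M$ we get:
\begin{align*}
s'_k - s_k \leq 2\mu + 2\lambda \leq 24\eps \quad \forall k, \qquad |z' - z| \leq (\mu + 3\lambda)M \leq 28\eps M
\end{align*}
As $\alpha_{t+1} - \alpha_t = 30\eps$, it follows that $p' \in \cB_t \setminus S$. Hence $f(p') \geq 0$, and \eqref{eq:identity} gives $f(p) \geq 0$.
\end{proof}

For the upper sets the point $\bar{p}$ cannot be taken from the floor. The next lemma shows that the lower set supplies the points we need.

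\begin{lemma} \label{lem:cone}
Let $v \in V$ and $e \geq 0$ with $\norm{e} \leq \frac12$. If $\sum_i s_i = 0$ and $s_i \leq \chi(e^i) - \alpha_t$ for all $i$, then $(v \oplus e, s, -2M) \in \conv(\cA \cup \cB_t)$.
\end{lemma}

\begin{proof}
For each $i$, let $(w_{ib})_{b \in W}$ attain the maximum in \eqref{eq:chi} for $e^i$. Put $w := \sum_{i,b} w_{ib} = \frac12\sum_i \chi(e^i)$. Then $w \leq \frac14$, and summing the assumed inequalities shows that $w > 0$. Define $\rho_k := (\chi(e^k) - s_k)/w$. Then $\rho_k \geq \alpha_t$ and $\sum_k \rho_k = 2$.

Let $e^{(i,b)}$ equal $(1-\eps)b$ in block $i$ and zero elsewhere. Let $s^{(i)}$ have entry $2 - \rho_i$ in position $i$ and $-\rho_k$ in each position $k \neq i$. Block $i$ of $v \oplus e^{(i,b)}$ has distance $2\eps$ from $b$ or from its complement, so $(v \oplus e^{(i,b)}, s^{(i)}, -2M) \in \cB_t$. Entry $k$ of $\sum_{i,b} w_{ib}\, s^{(i)}$ is $\chi(e^k) - w\rho_k = s_k$. The following vector is non-negative, and its entries are at most $\frac12 / \frac34 < 1$:
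\begin{align*}
\tilde{e} := \frac{1}{1-w}\Big(e - \sum_{i,b} w_{ib}\, e^{(i,b)}\Big)
\end{align*}
The given point is thus the combination of the above points of $\cB_t$, with weights $w_{ib}$, and of $(v \oplus \tilde{e}, 0, -2M) \in \cA$, with weight $1-w$.
\end{proof}

\begin{lemma} \label{lem:upperset}
Under (H), if $v \in V$ is far from $q$ and $\cC_t(v) \subseteq Q$, then $f \geq 0$ on $\cC_{t+1}(v)$.
\end{lemma}

\begin{proof}
Let $p = (v \oplus e, s, z) \in \cC_{t+1}(v)$ and write $y^q = v \oplus d$. Put $m_i := \min_j d^i_j$ and $m := \sum_i m_i \geq 3$. Lemma \ref{lem:ref} gives:
\begin{align}
s^q_i \leq \norm{d^i} \leq 4m_i + 3/M, \qquad \norm{d} \leq 4m + 3n/M \leq 5m \label{eq:dbounds}
\end{align}

\textit{Choice of a direction.} Apply Lemma \ref{lem:dir} with $K = 2$, in the coordinates given by $v \oplus \cdot$. In case (b), let $g := a/2$, whose entries lie in $[\frac16,\frac12]$. In case (a), let $g$ equal $\frac12$ on the blocks where $\pi$ vanishes entirely and $0$ on the other blocks, and note that the $m_i$ of those other blocks sum to less than $2$. Let $r := g \circ d$. In both cases $0 \leq r \leq d/2$, the point $v \oplus \lambda r$ is outside the split for all $\lambda \in [0,1]$, and all vectors $g^i$ and $\mathbf{1} - g^i$ are balanced.

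As $r^i \geq m_i g^i$ and $d^i - r^i \geq m_i(\mathbf{1} - g^i)$, we have $\chi(r^i) \geq m_i \norm{g^i}$ and $\chi(d^i - r^i) \geq m_i(4 - \norm{g^i})$. The sum $\sum_i m_i \norm{g^i}$ is at least $2m/3$ in case (b), and at least $2(m-2) \geq 2m/3$ in case (a). Together with \eqref{eq:dbounds}, this yields:
\begin{align}
X := \sum_i \chi(r^i) \geq \frac{2m}{3}, \qquad \chi(r^i) + \chi(d^i - r^i) \geq s^q_i - \frac{3}{M} \quad \forall i \label{eq:capacity}
\end{align}
Let $\lambda := n\eps(1+\theta_t)/X$ and $\mu := 64n\eps \leq 1$. Then $\lambda \leq 3n\eps/m \leq n\eps$. By \eqref{eq:dbounds} we get $\lambda\norm{d} \leq 15n\eps$, and hence $\lambda\norm{r} \leq 8n\eps$.

\textit{The point $p'$.} Define $p' := (v \oplus \lambda r, s', z')$, with $z'$ from \eqref{eq:zprime} and:
\begin{align*}
s'_i := \lambda\chi(r^i) - \eps(1+\theta_t)
\end{align*}
The choice of $\lambda$ gives $\sum_i s'_i = 0$. Moreover, $0 \leq z' - z \leq 3M(\lambda+\mu) \leq 195n/M \leq \delta$. Hence $p' \in \cC_t(v) \setminus S$, and $f(p') \geq 0$.

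\textit{The point $\bar{p}$.} The equation in \eqref{eq:identity} holds for $\bar{p} := (v \oplus \bar{e}, \bar{s}, -2M)$, where:
\begin{align*}
\bar{e} := \frac{(1+\mu)e + \lambda(d - r)}{\lambda+\mu}, \qquad \bar{s} := \frac{(1+\mu)s + \lambda s^q - s'}{\lambda+\mu}
\end{align*}
We have $\bar{e} \geq 0$, $\norm{\bar{e}} \leq (16n\eps + 15n\eps)/(64n\eps) \leq \frac12$, and $\sum_i \bar{s}_i = 0$. By superadditivity of $\chi$ and \eqref{eq:capacity}:
\begin{align*}
(\lambda+\mu)\big(\chi(\bar{e}^i) - \bar{s}_i\big)
&\geq (1+\mu)\big(\chi(e^i) - s_i\big) + \lambda\big(\chi(d^i - r^i) + \chi(r^i) - s^q_i\big) - \eps(1+\theta_t)\\
&\geq \eps(1+\theta_{t+1}) - \frac{3\lambda}{M} - \eps(1+\theta_t)
\;=\; \eps\delta - \frac{3\lambda}{M} \;\geq\; \frac{197n\eps}{M}
\end{align*}
As $\lambda + \mu \leq 65n\eps$, we get $\chi(\bar{e}^i) - \bar{s}_i \geq 1/M \geq \alpha_{t+1}$. Lemma \ref{lem:cone} gives $\bar{p} \in \conv(\cA \cup \cB_{t+1})$, and Lemma \ref{lem:lowerset} then gives $f(\bar{p}) \geq 0$. We conclude from \eqref{eq:identity} that $f(p) \geq 0$.
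\end{proof}

We now pass from one cut to a whole run. Let $V_t$ be the set of points of $V$ that are far from the reference points of the first $t$ rounds, and define:
\begin{align*}
\cX_t := \cA \cup \cB_t \cup \bigcup_{v \in V_t} \cC_t(v)
\end{align*}

\begin{lemma} \label{lem:run}
Consider a run with $t$ rounds, where $\theta_t \leq \frac12$. The relaxation of each node contains all points of $\cX_t$ that satisfy its fixings. If these fixings agree with some $v \in V_t$ and involve no variable of some block, then the node has LP value at least $1 - \theta_t$.
\end{lemma}

\begin{proof}
We prove the first claim by induction along the run. It holds at the start by Lemma \ref{lem:start}, and branching preserves it. Suppose that it holds after $t$ rounds. Let $f \geq 0$ be a cut of round $t+1$, with split $S$ and reference point $q$, attached to a node with relaxation $R$. Let $h(x)$ be the sum of the distances of the variables fixed at that node from their fixed values. On the cube, $h$ is affine and non-negative, and $h(q) = 0$.

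Let $Q := \conv(\cX_t \cup \{q\})$, which is a polytope in $P$. A point of $Q$ with $h = 0$ is a convex combination of points of $\cX_t \cup \{q\}$ with $h = 0$, and so lies in $R$. The set $Q \setminus S$ is a union of at most two polytopes, and their vertices with $h = 0$ satisfy $f \geq 0$. For large enough $\Lambda$, the function $f + \Lambda h$ is therefore non-negative at all their vertices, and hence on $Q \setminus S$. Its value at $q$ is $f(q) \leq 0$, so it satisfies (H). By Lemmas \ref{lem:lowerset} and \ref{lem:upperset} it is non-negative on $\cX_{t+1}$. Thus $f \geq 0$ at all points of $\cX_{t+1}$ that satisfy the fixings of the node, and in particular at those that satisfy the fixings of a descendant. As $\cX_{t+1} \subseteq \cX_t$, the induction is complete.

For the second claim, let $i$ be a block without fixings. Let $e^i := n\eps(1,1,0,0)$ and $s_i := 2(n-1)\eps$, and for $k \neq i$ let $e^k := 0$ and $s_k := -2\eps$. As $\chi(e^i) = 2n\eps$, the point $(v \oplus e, s, 1-\theta_t)$ lies in $\cC_t(v)$, and it satisfies the fixings.
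\end{proof}

The theorem and its corollary follow by choosing $n$ and $M$.

\lowerthm*

\begin{proof}
Take $\mathsf{P}(n,2^n)$. Lemma \ref{lem:short} gives the values of $\zlp$ and $z^*$, as well as (i). For (ii), we have $t + 1 \leq 2^n/n^6$, and so $\theta_t \leq 200/n^5 \leq \frac12$. Lemma \ref{lem:ref} gives $|V_t| \geq 2^n - tn^6 \geq Ln^6 > L$. Every point of $V_t$ agrees with the fixings of some leaf, so some leaf agrees with two different points of $V_t$. These differ in all four entries of some block, and the leaf therefore fixes no variable of that block. By Lemma \ref{lem:run} its LP value is at least $1 - 200/n^5$.
\end{proof}

\primalcor*

\begin{proof}
Take $\mathsf{P}(3,M)$ and let $\hat{x}$ be the origin. The rounds form a run without branching in which every reference point is $\hat{x}$. The point $(\mathbf{1},\mathbf{1},\mathbf{1}) \in V$ is far from $\hat{x}$, and $\theta_t = 600(t+1)/M \leq \frac12$. The claims follow from Lemmas \ref{lem:short} and \ref{lem:run}.
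\end{proof}

\section{Proof of Theorem \ref{thm:upper} from Section \ref{sec:upper}} \label{app:upper}

Let the objective be integral, and let $f_1 \geq 0, \dots, f_\ell \geq 0$ be a split proof with splits $S_1,\dots,S_\ell$. In this section a relaxation is a polytope $Q \subseteq P$ that contains all feasible solutions, and $z(Q)$ is its LP value. We call a split cut for $Q$ \textit{admissible} if it separates all LP optima of $Q$. For an integer $k$, let $H_k := \{x \;|\; c^\top x = k\}$.

The first lemma enforces one inequality on $H_k$ by two admissible cuts.

\begin{lemma} \label{lem:steer}
Let $Q$ be a relaxation with $k < z(Q) < k+1$. Let $f$ be affine, $S$ a split, and $\eta > 0$, and suppose that $f > -\eta/2$ on $(Q \cap H_k) \setminus S$. Then at most two successive admissible cuts give a relaxation $Q''$ such that $z(Q'') \notin \Z$ and $f \geq -\eta$ on $Q'' \cap H_k$.
\end{lemma}

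\begin{proof}
If $f \geq -\eta$ on $Q \cap H_k$, no cut is needed. Otherwise, choose $p \in Q \cap H_k$ with $f(p) < -\eta$.

The set $\{x \in Q \setminus S \;|\; c^\top x \leq k,\; f(x) \leq -\eta/2\}$ is compact and does not meet $H_k$. For large enough $\Lambda \geq 0$, the following function therefore exceeds $-\eta/2$ at all $x \in Q \setminus S$ with $c^\top x \leq k$:
\begin{align*}
g(x) := f(x) + \Lambda(k - c^\top x)
\end{align*}
By compactness there is a $\rho > 0$ such that:
\begin{align}
g(x) > -\eta/2 \qquad \forall x \in Q \setminus S \;\; \text{with} \;\; c^\top x \leq k + \rho \label{eq:rotated}
\end{align}

Let $h := C - f$, where the constant $C$ makes $h$ positive on $Q$. For a small $\kappa > 0$, the first cut is:
\begin{align}
c^\top x \leq k + \kappa\, h(x) \label{eq:steer}
\end{align}
The points of $Q$ outside the split $k < c^\top x < k+1$ satisfy $c^\top x \leq k$, so this is a split cut. We require $\kappa \max_Q h < \min\{\rho, z(Q) - k\}$. Then the cut is admissible, and the resulting relaxation $Q'$ has $z(Q') \leq k + \rho$.

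Fix an LP optimum of $Q$. It violates \eqref{eq:steer}, while $p$ satisfies \eqref{eq:steer} strictly. Let $p_\kappa$ be the point between the two at which \eqref{eq:steer} is tight. As $\kappa \to 0$ we have $p_\kappa \to p$, so we may also require $f(p_\kappa) < -\eta$. Every LP optimum $x$ of $Q'$ now satisfies:
\begin{align*}
k + \kappa\, h(x) \geq c^\top x \geq c^\top p_\kappa = k + \kappa\, h(p_\kappa) > k
\end{align*}
Hence $g(x) \leq f(x) \leq f(p_\kappa) < -\eta$.

The second cut is $g \geq -\gamma$, where $\gamma \in [\eta/2, \eta]$. It is a split cut for $Q'$ by \eqref{eq:rotated}, and we have just shown that it is admissible. On $H_k$ it implies $f \geq -\eta$. Let $\phi(\gamma)$ be the LP value after adding it. The function $\phi$ is finite, concave, and non-decreasing on $[\eta/2, \infty)$. It is less than $z(Q')$ on $[\eta/2,\eta]$ and equals $z(Q')$ for large $\gamma$. It is therefore strictly increasing on $[\eta/2,\eta]$, and we can choose $\gamma$ with $\phi(\gamma) \notin \Z$.
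\end{proof}

\begin{lemma} \label{lem:level}
Let $k > z^*$ be an integer and $Q$ a relaxation with $k < z(Q) < k+1$. Then at most $2\ell$ successive admissible cuts give a relaxation whose LP value is fractional and less than $k$.
\end{lemma}

\begin{proof}
For $0 \leq j \leq \ell$ and $\eta \geq 0$, define the compact set:
\begin{align*}
F_j(\eta) := \{x \in P \cap H_k \;|\; f_1(x) \geq -\eta, \dots, f_j(x) \geq -\eta\}
\end{align*}
As $k > z^*$, the set $F_\ell(0)$ is empty, and by compactness so is $F_\ell(\eta_\ell)$ for some $\eta_\ell > 0$. We also know that $f_j \geq 0$ on $F_{j-1}(0) \setminus S_j$. Using compactness again, we can choose for $j = \ell, \dots, 1$ a number $0 < \eta_{j-1} \leq \eta_j$ such that $f_j > -\eta_j/2$ on $F_{j-1}(\eta_{j-1}) \setminus S_j$.

We process $j = 1, \dots, \ell$ in order, and stop as soon as the LP value is less than $k$. Before step $j$, the current relaxation has its LP value in $(k,k+1)$ and meets $H_k$ within $F_{j-1}(\eta_{j-1})$. This is true for $j = 1$. Step $j$ applies Lemma \ref{lem:steer} to $f_j$, $S_j$, and $\eta_j$. Afterwards the LP value is fractional, and the relaxation meets $H_k$ within $F_j(\eta_j)$. If we complete step $\ell$, then the relaxation does not meet $H_k$. As it is convex and contains a point of value $z^* < k$, its LP value is less than $k$.
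\end{proof}

\upperthm*

\begin{proof}
We may assume that $\zlp > z^*$. If $\zlp$ is an integer, then the LP optimum is unique. It is not feasible, so it lies in a split $S$ on a single variable. The maximum of $c^\top x$ over $P \setminus S$ is then less than $\zlp$. For a fractional $\gamma$ slightly below $\zlp$, the cut $c^\top x \leq \gamma$ is admissible and makes the LP value $\gamma$.

After at most one cut the LP value is thus fractional. While it exceeds $z^*+1$, we apply Lemma \ref{lem:level}. Each integer $k$ with $z^* < k \leq \lfloor\zlp\rfloor$ is used at most once, which takes at most $2\ell G$ cuts in total. The LP value then lies in $(z^*, z^*+1)$, and $c^\top x \leq z^*$ is an admissible cut.
\end{proof}

\section{Proof of Theorem \ref{thm:tight} from Section \ref{sec:upper}} \label{app:tight}

We make the continuous variables of Appendix \ref{app:lower} integer on a fine grid, and check that the additional splits are too thin to help.

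\tightthm*

\begin{proof}
Take $\mathsf{P}(n,M)$ with $M = 2^n$, and use $y$, $M^3 s$, and $Mz$ as integer variables. Add the constraint $Mz \leq M - \frac12$ and maximise $Mz$. The objective is integral, the LP value is $M - \frac12$, and the optimal value is $0$. The split proof of Lemma \ref{lem:short} remains valid. The vertices of $\cA$ remain feasible, and $\cX_0$ satisfies the new constraint as $\theta_0 \geq 1/M$.

We claim that the relaxation contains $\cX_t$ after $t$ rounds, as long as $\theta_t \leq \frac12$. Suppose that this holds for $t$. Consider a cut $f \geq 0$ of round $t+1$, whose split $S$ is defined by the following function with integer coefficients:
\begin{align*}
\pi^\top y + M^3 \sigma^\top s + M \tau z
\end{align*}
If $\tau = 0$ and all entries of $\sigma$ are equal, then this function equals $\pi^\top y$ on $P$. Lemmas \ref{lem:lowerset} and \ref{lem:upperset} then show that $f \geq 0$ on $\cX_{t+1}$.

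Otherwise there is a step $\Delta$ that changes the function by a non-zero integer. If $\tau \neq 0$, then $\Delta$ increases $z$ by $1/M$. If $\tau = 0$ and $\sigma_i \neq \sigma_k$, then $\Delta$ increases $s_i$ and decreases $s_k$ by $M^{-3}$. These steps satisfy:
\begin{align*}
M^{-3} \leq \min\{30\eps,\; \eps\delta\}, \qquad M^{-1} \leq \min\{30\eps M,\; \delta\}
\end{align*}
Hence $p \pm \Delta \in \cB_t$ for all $p \in \cB_{t+1}$, and $p \pm \Delta \in \cC_t(v)$ for all $p \in \cC_{t+1}(v)$. For such a point $p$ of $\cX_{t+1}$, either $p \notin S$, or both $p + \Delta$ and $p - \Delta$ lie outside $S$. In both cases $f(p) \geq 0$. As $f \geq 0$ also holds on $\cA$, the claim follows.

If $t \leq 2^n/n^6 - 1$, then $\theta_t \leq \frac12$, and $V_t$ is non-empty by Lemma \ref{lem:ref}. The relaxation then contains the point with $z = 1 - \theta_t$ from the proof of Lemma \ref{lem:run}, so its LP value is at least $M/2$.
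\end{proof}

\end{document}
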